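# What the Score Is Worth: Minimax Regret of Score-Aware Policy-Gradient with an Unknown Load Function or Sufficient Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-aware gradient estimators (SAGEs) of Comte, Jonckheere, Sanders and Senen-Cerda apply to Markov decision processes (MDPs) with a product-form stationary distribution. They need two inputs: the sufficient statistic and the load function. In this paper, we determine what each input is worth. Near a nondegenerate optimum, with mixing time $\tau$ and horizon $T\ge\tau^4$, the minimax regret has order $\tau\log T$ when both inputs are known, $\tau^2\log T$ when only the load function is unknown, and $\tau^2\log^2T$ when the sufficient statistic is unknown. Losing the score therefore squares the regret. For $T\le\tau^3$, losing either input gives regret of order $\sqrt{\tau T}$, which finite differences already achieve. The upper bounds allow countable state spaces and unbounded rewards under a local Lyapunov condition. The lower bounds hold for all learners, on finite-state MDPs with an exact product form and a single policy parameter.

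## 1 Introduction

Many queueing networks and particle systems have a stationary distribution of the form

$$p(s|\theta)=\frac{\Phi(s)}{Z(\theta)}\prod_{i=1}^d\rho_i(\theta)^{x_i(s)},\tag{1}$$

where $\theta$ is the policy parameter, $x$ the sufficient statistic, and $\rho$ the load function. Comte et al. (2025) showed that a learner who knows $x$ and $\mathrm D\log\rho$ can estimate the gradient of the average reward without a value function. For bounded rewards, they proved a regret bound of order $T^{2/3+\zeta}$ plus a small linear term, for any $\zeta>0$. Tuning to the horizon gives $T^{3/4+\zeta}$.

These guarantees do not measure the benefit of the score, since they extend to every estimator with the same bias and variance bounds (their Proposition 9). The evidence for a benefit is numerical. Their conclusion also leaves open the case where the load function depends on unknown model parameters.

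Our contributions are as follows:

- We find the minimax regret, up to constants, for each of the four subsets of $\{x,\rho\}$ that a learner may know.
- We construct a random walk on a cycle for which an unknown load function costs a full extra factor $\tau$.
- We construct a delayed-release system for which an unknown sufficient statistic costs a factor $\tau\log T$, even if the load function is known.

### 1.1 The Minimax Regret

One formula covers all cases. Let

$$\Psi(M)=M\log\Bigl(1+\frac{\sqrt{\tau T}}{M}\Bigr).\tag{2}$$

The minimax regret has order $\Psi(M)$, with $M=M(T)$ as in Table 1.

| Case | The learner knows | $M(T)$ | Regret, $T\le\tau^3$ | Regret, $T\ge\tau^4$ |
|---|---|---|---|---|
| (a) | $x$ and $\rho$ | $\tau$ | $\tau\log(T/\tau)$ | $\tau\log T$ |
| (b) | $x$ only | $\tau^2$ | $\sqrt{\tau T}$ | $\tau^2\log T$ |
| (c) | $\rho$ only, or neither | $\tau^2\log T$ | $\sqrt{\tau T}$ | $\tau^2\log^2T$ |

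*Table 1: Orders of the minimax regret.*

Case (a) shows how far the guarantee for SAGE can be improved. It follows from standard tools and serves as a benchmark. Cases (b) and (c) are our main results.

### 1.2 Where the Extra Factors Come From

With both inputs, the gradient is a stationary average, and $N$ samples give squared error $\tau/N$. Without the load function, the learner must also measure how $x$ responds to the last $\tau$ actions. This adds a factor $\tau$.

The extra logarithm has another cause. Geometric mixing allows an effect of size $u$ to be postponed for about $\tau\log(1/u)$ steps. The sufficient statistic records the effect while it is in transit. A learner without it must search that whole range of delays.

## 2 Related Works

### 2.1 Gradient Estimation with and without the Score

The closest work is Comte et al. (2025). Comte and Moyal (2025) apply SAGE to quasi-reversible queues. Morimura et al. (2010) and Katdare et al. (2024) learn the stationary score from linear features through a backward Bellman equation. Our estimator in case (b) solves a multistep version of that equation.

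In case (c), we use a truncated likelihood-ratio estimator with a baseline, in the tradition of Glynn (1990) and Baxter and Bartlett (2001). Johari et al. (2025) bound the bias and variance of a related estimator. Finite differences go back to Kiefer and Wolfowitz (1952), and geometrically growing batches appear in Friedlander and Schmidt (2012). We do not claim these devices as new. We prove that they attain the optimal rates.

### 2.2 Regret and Lower Bounds

One factor of the mixing time is known to be necessary with exogenous Markovian data (Nagaraj et al., 2020; Sarkar et al., 2026). Shamir (2013) proved the $\sqrt T$ barrier for derivative-free strongly convex optimization. Chen et al. (2024) obtained polylogarithmic regret for tuning a single-server queue.

Lower bounds for policy gradients are known for linear systems (Ziemann et al., 2022), discounted MDPs (Cesani et al., 2026), and black-box feedback (Paczolay et al., 2026). Hu and Wager (2023) exploit long hidden memory under geometric mixing to lower-bound the error of off-policy evaluation. None of these works compares levels of knowledge of a product form.

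We borrow two proof techniques. Summing the van Trees inequality over time comes from dynamic pricing (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). Hiding a latent state behind random labels is standard in lower bounds with rich observations (e.g., Sekhari et al., 2021).

## 3 Problem Formulation

### 3.1 Basic Notation

Fix $B>1$ and an integer $\tau\ge2$, and let $\lambda=1-1/\tau$. Let $U$ and $V$ be the closed balls of radii $1/4$ and $1/8$ around $0\in\mathbb R^n$. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A *sign* is an element of $\{-1,1\}$.

Constants $c,C>0$ may change between lines. They depend only on $B$ in upper bounds and are absolute in lower bounds. The function $\Psi$ is increasing, is at most $\sqrt{\tau T}$, and satisfies $\Psi(cM)\ge c\Psi(M)$ for $c\le1$.

### 3.2 Markov Decision Process and Assumptions

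An instance consists of countable state and action spaces, a transition kernel, an initial distribution, a reward function $r(s,a)$, and a positive policy $\pi(a|s,\theta)$ that is $C^1$ in $\theta\in\mathbb R^n$. Let $\psi_\theta=\nabla\log\pi$. Under a fixed $\theta$, the pairs $Y_t=(S_t,A_t)$ form a Markov chain with kernel $P_\theta$ and stationary law $p_\theta$. The average reward is $J(\theta)=p_\theta(r)$.

The class $\mathcal C(B,\tau)$ contains the instances that satisfy the following assumptions.

**Assumption 1 (Product form).** On a neighborhood of $U$, the chain is irreducible and positive recurrent, and (1) holds with $\rho$ differentiable. Moreover $n,d\le B$, and on $U$ we have $|\mathrm D\log\rho|\le B$ and $\mathrm{Cov}_\theta[x(S)]\succeq I/B$.

**Assumption 2 (Local Lyapunov stability).** There is a function $\mathcal L\ge1$ of state–action pairs such that, for all $\theta\in U$,

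$$P_\theta\mathcal L^{16}\le\lambda\mathcal L^{16}+B/\tau,\qquad \sum_{y'}|P_\theta^t(y,y')-p_\theta(y')|\le B\lambda^t\mathcal L(y).$$

Also $|x|,|r|,|\psi_\theta|\le B\mathcal L$, and $\mathbb E[\mathcal L(Y_0)^{16}]\le B$ when $A_0$ is drawn with parameter $\theta$.

**Assumption 3 (Nondegenerate maximum).** On $U$, the function $J$ is $C^2$ with $-BI\preceq\mathrm{Hess}\,J\preceq-I/B$. Its maximum $J^\star$ over $U$ is attained at some $\theta^\star\in V$.

These assumptions are a quantitative version of those of Comte et al. (2025), with some restrictions. The maximizer is isolated and lies in a known ball, mixing holds in total variation, the covariance of $x$ is nonsingular, and $\psi_\theta$ itself is bounded by $B\mathcal L$. Policies outside $U$ may be unstable. All our hard instances also satisfy their Assumptions 1–7.

### 3.3 Learning Algorithms and Regret

Every learner knows the state and action spaces, $\pi$, $r$, $B$, and $\tau$. It may also know $x$ or $\rho$, as in Table 1. At time $t$, it selects $\Theta_t\in U$ using the history up to $S_t$ and private randomness. Then $A_t\sim\pi(\cdot|S_t,\Theta_t)$. The learner cannot restart the system. We define the *regret* and the *reward regret* by

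$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\bigl(J^\star-J(\Theta_t)\bigr),\qquad \mathrm{Reg}'_T=\mathbb E\sum_{t<T}\bigl(J^\star-r(S_t,A_t)\bigr).$$

Comte et al. (2025) bound the second quantity by way of the first.

## 4 Minimax Rates

### 4.1 Main Results

**Theorem 1 (Regret).** *There is an absolute constant $B_0$ with the following property. Let $B\ge B_0$, $\tau\ge B_0$, and $T\ge B_0\tau$. In each case of Table 1,*

$$c\,\Psi(M(T))\ \le\ \inf_{\text{learners}}\ \sup_{\mathcal C(B,\tau)}\mathrm{Reg}_T\ \le\ C\,\Psi(M(T)).$$

*The upper bound is attained without knowing $T$ and also holds for $\mathrm{Reg}'_T$. The lower bound holds even if $T$ is known. In cases (a) and (c), it also holds for $\mathrm{Reg}'_T$.*

In case (a), the optimal learner is SAGE with a projection, a constant step size, and geometrically growing batches. The projection removes the escape event behind the linear term of Comte et al. (2025).

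The same hierarchy governs gradient estimation.

**Corollary 2 (Gradient estimation).** *Let $B,\tau\ge B_0$ and $N\ge\tau^4$. Over $\mathcal C(B,\tau)$, the minimax mean squared error for estimating $\nabla J(0)$ from $N$ steps under $\theta=0$ has order $\tau/N$ in case (a), $\tau^2/N$ in case (b), and $\tau^2(\log N)/N$ in case (c).*

Thus no on-policy estimator that lacks $x$ can match the $O(1/N)$ error of SAGE uniformly over the class, even for fixed $\tau$.

### 4.2 Proof Outline for Theorem 1

The upper bound runs projected gradient ascent with the estimators below. Call a learner *predictable* if $\Theta_t$ depends only on $Y_0,\dots,Y_{t-1}$.

**Lemma 3.** *Suppose a predictable learner starts a batch of $N\ge2B\tau$ steps at a deterministic time, with current iterate $\Theta\in V$.*

*(i) In each case of Table 1, playing $\Theta$ yields an estimator $H$ with $\|H-\nabla J(\Theta)\|_2^2\le CM(N)/N$.*

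*(ii) Without $x$ or $\rho$, playing within distance $(\tau/N)^{1/4}/8$ of $\Theta$ yields an estimator $H$ with $\|H-\nabla J(\Theta)\|_2^2\le C\sqrt{\tau/N}$.*

Each batch then costs $C\min\{M(N),\sqrt{\tau N}\}$, and summing over geometric batch sizes gives (2). Appendix A contains the details.

For the lower bound, we construct families indexed by a scalar $u$ that moves the optimum but is hard to detect. We then use the following inequality.

**Lemma 4 (van Trees; Gill and Levit, 1995).** *Let $u$ have density $\varepsilon^{-1}\cos^2(\pi u/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$. Suppose the likelihood of the data is $C^1$ in $u$, with mean-zero score and Fisher information $I(u)$. For every $C^1$ function $g$ and every estimator $\hat g$,*

$$\mathbb E(\hat g-g(u))^2\ge\frac{(\mathbb E g'(u))^2}{\mathbb E I(u)+\pi^2/\varepsilon^2}.$$

Section 5 defines the families, and Appendix B analyzes them.

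## 5 Examples

Throughout, $n=1$, $m=\tanh\theta$, and $q=4/\tau$. The policy ignores the state. Each action contains two independent signs $a^1,a^2$ of mean $m$. The reward is a function of the state minus $a^1a^2$, so $J$ contains the term $-m^2$. The hidden parameter $u\in[-\varepsilon,\varepsilon]$ enters through the transition kernel.

### 5.1 A Slowly Refreshed Register

Let $\varepsilon=1/8$. The state is a pair of signs $(z,\xi)$, initially uniform. At each step, with probability $q$, we replace $z$ by $a^1$ and $\xi$ by an independent sign of mean $u$. Otherwise nothing changes. The reward is $z\xi-a^1a^2$.

The stationary law is $(1+zm)(1+\xi u)/4$. Hence $x=z$, $\rho=e^\theta$, and $J=um-m^2$. Neither $x$ nor $\rho$ depends on $u$, so this family serves for case (a).

### 5.2 A Random Walk on a Cycle

For case (b), we use a walk with occasional resets whose distribution has a bias of size $u/b$, where $b$ is large. Between resets, the policy rotates the walk through an angle of about $bm$. The faint bias therefore changes the gradient by order $u$. The difficulty is to obtain an exact product form with a policy that does not depend on $u$.

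Let $b_0=\min\{q^{-1/2},(qT)^{1/4}\}$ and $h=2\pi/\lceil2\pi/(qb_0)\rceil$. Define

$$b=\frac{1-q}{q}\sin h,\qquad \gamma=1+\frac{1-q}{q}(1-\cos h).$$

For large $B_0$, we have $2\le b_0/2\le b\le b_0$ and $1\le\gamma\le3/2$. The states are the angles $\varphi\in h\mathbb Z/2\pi\mathbb Z$, and the initial state is uniform. Densities and averages $\langle\cdot\rangle$ refer to the uniform law on these angles.

With probability $1-q$, the walk moves to $\varphi+ha^1$. With probability $q$, it is reset. By the balance equations, a density $f$ is stationary exactly when the reset density equals

$$\mathcal G_mf(\varphi)=f(\varphi)+\frac{1-q}{q}\Bigl(f(\varphi)-\frac{1+m}2f(\varphi-h)-\frac{1-m}2f(\varphi+h)\Bigr).\tag{3}$$

We want the stationary density to be

$$f_{u,m}=\frac{e^{u\eta(m)\cdot x}}{\langle e^{u\eta(m)\cdot x}\rangle},\qquad x(\varphi)=(\cos\varphi,\sin\varphi),\qquad \eta(m)=\frac{(\gamma/b,\ m)}{\gamma^2+b^2m^2}.\tag{4}$$

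**Lemma 5.** *For $|u|<1$ and $|m|\le1$, we have $\mathcal G_mf_{u,m}=1+\sum_{j\ge1}u^jg_j(\varphi,m)$, where $\langle g_j\rangle=0$ and $|g_j|,|\partial_mg_j|\le C_0/b$ for an absolute constant $C_0$.*

We realize this series by sampling one of its terms. The action gets three more components, independent of $a^1,a^2$:

- an index $j\ge1$, drawn with probability $2^{-j}$;
- an independent uniform angle $\varphi^\circ$;
- a sign $\beta$ with conditional mean $b\,g_j(\varphi^\circ,m)/(2C_0)$.

At a reset, the environment tosses a coin with heads probability

$$\frac12+\frac{2C_0}{b}(2u)^j\beta.\tag{5}$$

On heads, the walk moves to $\varphi^\circ$. On tails, it moves to an independent uniform angle. The reward is $\sin\varphi-a^1a^2$, and $\varepsilon=c_1/b$ for a small absolute constant $c_1$.

The policy and $x$ do not depend on $u$, whereas $\log\rho=u\eta(m)$ does. For $T\ge\tau^3$, this family has $O(\sqrt\tau)$ states and does not depend on $T$.

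### 5.3 A Delayed-Release System

For case (c), let

$$\varepsilon=(\tau/T)^{1/4},\qquad K=\bigl\lfloor\tfrac18\log_2(T/\tau)\bigr\rfloor,\qquad w_k=2^k/K\ \ (k\le K),\qquad w_{K+1}=0.$$

For large $B_0$, we have $K\ge1$, $\varepsilon w_k\le1/2$, $K\varepsilon\le1/100$, and $K^3\varepsilon^2\le1$.

The latent state consists of an age $k\in\{1,\dots,K+1\}$ and three signs: a stored sign $z$, a released sign $z'$, and an output $o$. Initially $k=K+1$ and the signs are independent and uniform. At each step, one of four events occurs, independently of the past and of the action.

| Event | Probability | Effect |
|---|---|---|
| Write | $q$ | If $k=1$, set $z\leftarrow a^1$. |
| Hold | $q/2$ | Set $k\leftarrow\min\{k+1,K+1\}$ and redraw $o$ uniformly. |
| Release | $q/2$ | Draw $o$ with mean $uw_kz$. Then set $z'\leftarrow z$ and $k\leftarrow1$, and redraw $z$ uniformly. |
| Idle | $1-2q$ | None. |

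The reward is $o-a^1a^2$. A release occurs at age $k\le K$ with probability $2^{-k}$, so the weights $w_k$ spread the effect of an action evenly over $K$ ages.

The stationary law, derived in Appendix B.3, is

$$p(k,z,z',o|\theta)=2^{-\min\{k,K\}}\cdot\frac{1+u\,oz'\,\mathbb 1[k=1]}2\cdot\frac{2+zm}4\cdot\frac{2+z'm}4.\tag{6}$$

This has the form (1) with $x=(z+z')/2$ and $\rho=(2+m)/(2-m)$. It gives $J=um/4-m^2$.

Finally, we relabel the states. Encode $(k,z,z')$ as an element $v$ of $\mathbb Z_{4(K+1)}$, and fix a *key* $\kappa:\{1,\dots,T^4\}\to\mathbb Z_{4(K+1)}$. The MDP has state

$$S_t=(o_t,\ \iota_t,\ v_t+\kappa(\iota_t)),$$

where the $\iota_t$ are independent and uniform on $\{1,\dots,T^4\}$. For each key, this is a fully observed finite MDP. Its state and action spaces, policy, reward, and load function depend on neither $u$ nor $\kappa$. Its sufficient statistic depends on $\kappa$.

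## 6 Conclusion

Near a nondegenerate optimum and over long horizons, the regret of SAGE can be lowered to order $\tau\log T$ and no further. An unknown load function costs a factor $\tau$, and an unknown sufficient statistic costs a factor $\tau\log T$.

These are worst-case statements, and a particular parametric model may be easier. We have not tracked the dependence on $n$ and $d$. The lower bound in case (c) uses a state space of size polynomial in $T$. In case (b), we do not claim the lower bound for the reward regret, because a learner that adapts $\Theta_t$ to the current state may earn more than any fixed policy in the class.

## Appendix A. Proof of the Upper Bounds

### A.1 Preliminaries

All learners in this appendix are predictable. Let $\mathcal F_t=\sigma(Y_0,\dots,Y_t)$ and $\bar f=f-p_\theta(f)$. We omit $\theta$ when it is clear.

Iterating the drift inequality gives $\mathbb E\mathcal L(Y_t)^{16}\le B$ and $P^t\mathcal L^{16}\le\lambda^t\mathcal L^{16}+B$. Fatou's lemma gives $p(\mathcal L^{16})\le B$, and Jensen's inequality gives $P^t\mathcal L^j\le C\mathcal L^j$ for $j\le16$. Cauchy–Schwarz with respect to $|P^t(y,\cdot)-p|$ then shows that

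$$|f|\le\mathcal L^j,\ j\le8\quad\Longrightarrow\quad|P^t\bar f|\le C\lambda^{t/2}\mathcal L^{j+1/2}.\tag{7}$$

**Lemma 6.** *Let $\Theta$ and $f$ be $\mathcal F_{t_0}$-measurable, with $|f|\le\mathcal L^2$. If the transitions after $t_0$ follow $P_\Theta$, then for all integers $k,N\ge1$,*

$$\Bigl\|\sum_{i<N}\bar f(Y_{t_0+ik})\Bigr\|_4\le C\sqrt{N\lceil\tau/k\rceil}.$$

*Proof.* Let $w=\lceil\tau/k\rceil$. If $N<w$, the triangle inequality suffices. Otherwise, note that (7) gives

$$\bigl\|\mathbb E[\bar f(Y_{t_0+(i+l)k})\mid\mathcal F_{t_0+ik}]\bigr\|_4\le Ce^{-l/(2w)}.$$

Consider the Doob martingale of the sum along the times $t_0+jwk$, $j\ge0$. Its initial value and each of its $O(N/w)$ increments have $L^4$ norm at most $Cw$. The Burkholder and Minkowski inequalities give the bound $Cw\sqrt{N/w}$. ∎

We need two gradient formulas. Write $D=\mathrm D\log\rho(\theta)$. For $\theta\in V$ and a fixed function $f$ with $|f|\le C\mathcal L$,

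$$\nabla p_\theta(f)=D^\top p(\bar x f)+p(\psi f)=\sum_{j\ge0}p(\psi\,P^j\bar f).\tag{8}$$

The first equality is Theorem 1 of Comte et al. (2025), applied to the reward $f$. It requires (1) and integrability of $f$, $f\psi$, and $f\nabla\log p$, all of which hold here.

The series is the policy-gradient theorem. To justify it in this setting, let $Q=\sum_jP_\theta^j\bar f$. Then $|Q|\le C\tau\mathcal L^{3/2}$ and $Q-P_\theta Q=\bar f$, so

$$p_{\theta'}(f)-p_\theta(f)=\sum_{s,a}p(s|\theta')\bigl(\pi(a|s,\theta')-\pi(a|s,\theta)\bigr)Q(s,a).$$

Write the policy difference as an integral of $\pi\psi$ over the points $\theta''$ of the segment from $\theta$ to $\theta'$. The probability measure $p(s|\theta')\pi(a|s,\theta'')$ equals $p_{\theta'}P_{\theta''}$, under which $\mathcal L^{16}$ has mean at most $B$. The integrands are therefore uniformly integrable. Taking indicators for $f$ first shows that $p_\theta$ is continuous. Dividing by $|\theta'-\theta|$ and passing to the limit then gives the gradient $p(\psi Q)$. The same integrability justifies $\sum_a\pi\psi=0$, so the $\psi(Y_t)$ are martingale differences.

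### A.2 Proof of Lemma 3

**Case (a).** Use SAGE, that is, $H=D^\top\overline C+\overline E$, where $\overline C$ is the sample covariance of $x$ and $r$, and $\overline E$ is the sample mean of $r\psi$. Apply Lemma 6 with $k=1$ to $\bar x\bar r$, $x$, $r$, and $r\psi$. Both statistics have $L^2$ error at most $C\sqrt{\tau/N}$, and (8) gives the claim.

**Case (b).** Let $\Gamma_k$ be the stationary covariance matrix between $x(S_k)$ and $x(S_0)$. By (7), we can choose $k=\lceil C\tau\rceil\ge\tau$ so that $|\Gamma_k|\le1/(2B)$. Then $|(\Gamma_0-\Gamma_k)^{-1}|\le2B$.

Apply (8) to each coordinate of $x-P_\theta^kx$, treated as a fixed function. The series telescopes, and $p(\psi x^\top)=0$. We obtain

$$(\Gamma_0-\Gamma_k)D=\Xi,\qquad \Xi:=\mathbb E_{p}\Bigl[x(S_k)\sum_{t=0}^{k-1}\psi(Y_t)^\top\Bigr].\tag{9}$$

If $N<2k$, return $H=0$. This suffices because $|\nabla J|\le C$ on $V$. Otherwise, let $t_0$ be the start of the batch and $t_i=t_0+ik$. Let $\hat\Xi$ be the average of

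$$G_i=x(S_{t_{i+1}})\sum_{t=t_i}^{t_{i+1}-1}\psi(Y_t)^\top$$

over the $\lfloor(N-1)/k\rfloor$ windows that fit in the batch.

Burkholder's inequality and Cauchy–Schwarz give $\|G_i\|_2\le C\sqrt k$. They also give $\mathbb E[G_i|\mathcal F_{t_i}]=g(Y_{t_i})$ for a function with $|g|\le C\sqrt k\,\mathcal L^2$ and $p(g)=\Xi$. The differences $G_i-g(Y_{t_i})$ are orthogonal, and Lemma 6 with stride $k$ applies to $g/(C\sqrt k)$. Hence $\|\hat\Xi-\Xi\|_2\le C\tau/\sqrt N$.

Apply the same argument to $x(S_{t_{i+1}})x(S_{t_i})^\top$, and apply Lemma 6 to $xx^\top$. The means cancel in $\Gamma_0-\Gamma_k$, so this gives an estimate $\hat\Gamma$ of that matrix with $L^2$ error $C\sqrt{\tau/N}$.

Let $\hat D$ minimize $|\hat\Gamma D'-\hat\Xi|$ over $|D'|\le B$. Comparing with the feasible point $D$ and using (9),

$$|\hat D-D|\le4B\bigl(|\hat\Xi-\Xi|+B|\hat\Gamma-(\Gamma_0-\Gamma_k)|\bigr).$$

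Thus $H=\hat D^\top\overline C+\overline E$ has $L^2$ error at most $C\tau/\sqrt N$.

**Case (c).** Let $W=\lceil4\tau\log N\rceil$. If $N<3W$, return $H=0$. Otherwise, divide the batch into $\lfloor N/3W\rfloor$ windows of length $3W$. In the window $(t_0-W,t_0+2W]$, let $R_-$ and $R_+$ be the average rewards over the first and last thirds, and set

$$G=(R_+-R_-)\sum_{s=1}^{2W}\psi(Y_{t_0+s}).$$

Lemma 6 gives $\|R_+-R_-\|_4\le C\sqrt{\tau/W}$, and the sum has $L^4$ norm at most $C\sqrt W$. Hence $\|G\|_2\le C\sqrt\tau$.

Put $g_j=\psi P^j\bar r$. Since the $\psi(Y_t)$ are martingale differences,

$$\mathbb E[G|\mathcal F_{t_0}]=\frac1W\sum_{t=W+1}^{2W}\sum_{s=1}^tP^sg_{t-s}(Y_{t_0}).$$

Two applications of (7) give $|g_j|\le C\lambda^{j/2}\mathcal L^{5/2}$ and $|P^sg_{t-s}-p(g_{t-s})|\le C\lambda^{t/2}\mathcal L^3$. By (8), the conditional mean differs from $\nabla J$ by at most $CW\lambda^{W/2}\le C/N$ in $L^2$. The conditionally centered statistics of different windows are orthogonal. The average $H$ over the windows therefore has mean squared error at most $C\tau W/N$, as required.

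**Part (ii).** Let $\delta=(\tau/N)^{1/4}/8$. Play each of the $2n$ points $\Theta\pm\delta e_i\in U$ for $\lfloor N/2n\rfloor$ steps, and play $\Theta$ for any remaining steps. Form central differences of the average rewards. By Lemma 6 and Assumption 3, the $L^2$ error is at most $C\delta+C\delta^{-1}\sqrt{\tau/N}\le C(\tau/N)^{1/4}$. ∎

### A.3 The Policy-Gradient Algorithm

Let $\omega=B^{-2}$ and $N_i=\lceil2B\tau(1+\omega)^i\rceil$. Start from $\vartheta_0=0$. Batch $i$ has length $N_i$ and iterate $\vartheta_i$. It uses Lemma 3(i) if $M(N_i)\le\sqrt{\tau N_i}$, and Lemma 3(ii) otherwise. The next iterate is the projection of $\vartheta_i+H_i/B$ onto $V$.

Put $d_i=\|\vartheta_i-\theta^\star\|_2$ and $v_i=\min\{M(N_i),\sqrt{\tau N_i}\}/N_i$. The map $\theta\mapsto\theta+\nabla J(\theta)/B$ is a $(1-\omega)$-contraction that fixes $\theta^\star$. Hence

$$d_{i+1}\le(1-\omega)d_i+C\sqrt{v_i}.$$

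Since $N_iv_i$ is nondecreasing, $v_j\le2(1+\omega)^{i-j}v_i$ for $j\le i$. Also $v_0\ge c$ and $(1-\omega)\sqrt{1+\omega}<1$. Unrolling the recursion gives $d_i^2\le Cv_i$.

Batch $i$ thus contributes at most $CN_iv_i$ to the regret, including the cost of any perturbations. The batches that start before $T$ have $N_i\le CT$. Because the $N_i$ grow geometrically,

$$\mathrm{Reg}_T\le C\sum_{i:\,N_i\le CT}\min\{M(T),\sqrt{\tau N_i}\}\le C\Psi(M(T)).$$

By (7), each stretch with a constant parameter contributes at most $C\tau$ to $|\mathrm{Reg}'_T-\mathrm{Reg}_T|$. There are at most $C\log(T/\tau)$ stretches, and $\tau\log(T/\tau)\le2\Psi(\tau)$. This proves the upper bounds of Theorem 1. ∎

## Appendix B. Proof of the Lower Bounds

In all three families we take $\mathcal L\equiv1$. The functions $x,r,\psi,\mathrm D\log\rho$ are bounded by absolute constants. The explicit stationary laws give $\mathrm{Cov}[x]\succeq cI$ on $U$.

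In each family, $J(\theta)=\tilde J(m)$, where $-3\le\tilde J''\le-1$ on $[-1,1]$ and the maximizer satisfies $|m^\star|\le1/10$. For the cycle, this is checked below. Since

$$J''=(1-m^2)^2\tilde J''-2m(1-m^2)\tilde J',$$

we have $J''\in[-4,-1/4]$ on $U$, so Assumption 3 holds. With $m_t=\tanh\Theta_t$,

$$J^\star-J(\Theta_t)\ge\tfrac12(m_t-m^\star)^2.\tag{10}$$

We draw $u$ from the prior of Lemma 4 and treat $m_t$ as an estimator of $m^\star(u)$. Let $I_t$ be the Fisher information available at time $t$, and let $\overline{\mathrm{Reg}}$ be the regret averaged over the prior. Revealing extra data only helps the learner. We repeatedly use

$$\sum_{t<T}\frac1{t/M+A}\ge M\log\Bigl(1+\frac T{MA}\Bigr).\tag{11}$$

### B.1 The Register

Couple two copies using the same refreshes and, from time 1 on, the same actions. They meet at the first refresh after step 0. This gives Assumption 2.

Reveal the refresh times. Each refresh supplies one sign of mean $u$, so $I_t\le2qt$. Since $m^\star=u/2$, Lemma 4 and (10)–(11) give

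$$\overline{\mathrm{Reg}}\ge c\tau\log(1+T/\tau)\ge c\Psi(\tau).$$

Moreover, $\mathbb E[z_t\xi_t]=u\sum_{s<t}q(1-q)^{t-1-s}\mathbb Em_s$. Hence $|\mathrm{Reg}'_T-\mathrm{Reg}_T|\le C\tau$, which is negligible when $B_0$ is large. This proves case (a). ∎

### B.2 The Cycle

**Proof of Lemma 5.** Let $\delta=\eta(m)\cdot x$, viewed as a function of a continuous angle. From (3) and (4),

$$\mathcal G_me^{i\varphi}=(\gamma+ibm)e^{i\varphi},\qquad \delta(\varphi)=\mathrm{Re}\,\frac{e^{i\varphi}}{b(\gamma+ibm)}.$$

Therefore $\mathcal G_m(1+u\delta)=1+(u/b)\cos\varphi$, which does not depend on $m$. We also have

$$w:=|\eta|=\frac1{b|\gamma+ibm|}\le\frac1b,\qquad|\eta'|\le1,\qquad|\eta''|\le2b.\tag{12}$$

Split (3) into a central second difference and a central first difference. Since $h^2/q\le1$ and $h/q\le2b$, every smooth $f$ satisfies

$$|\mathcal G_mf|\le C|\gamma+ibm|\,\|f\|_{C^2},\qquad|(\partial_m\mathcal G_m)f|\le Cb\,\|f\|_{C^2}.$$

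Now let $u$ be complex, with $|u|\le1$. Because $|u\delta|\le1/2$ and $\langle\delta\rangle=0$, the denominator in (4) lies within $1/6$ of $1$. The remainder $\tilde f=f_{u,m}-1-u\delta$ is thus a smooth function of $(u\eta,\varphi)$, with derivative bounds independent of $h$. It vanishes to second order at $u\eta=0$. Hence $\|\tilde f\|_{C^2}\le Cw^2$ and $\|\partial_m\tilde f\|_{C^2}\le Cw$. It follows that

$$|\mathcal G_m\tilde f|\le C|\gamma+ibm|w^2\le C/b,\qquad|\partial_m(\mathcal G_m\tilde f)|\le Cbw^2+C|\gamma+ibm|w\le C/b.$$

So $\mathcal G_mf_{u,m}-1$ and its $m$-derivative are analytic in $u$ and bounded by $C_0/b$ on the unit disc. Cauchy's estimate bounds their Taylor coefficients. Finally, $\mathcal G_m$ preserves averages, so $\langle g_j\rangle=0$. ∎

**Product-form stationary distribution.** Given $\varphi^\circ$, the coin (5) lands heads with probability $1/2+\sum_ju^jg_j(\varphi^\circ,m)$. Overall, it lands tails with probability $1/2$. The reset density is therefore $1+\sum_ju^jg_j=\mathcal G_mf_{u,m}$, and $f_{u,m}$ is stationary.

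For small $c_1$, the probability (5) lies in $[1/4,3/4]$. Every step then produces an independent uniform state with probability at least $q/4=1/\tau$, which gives irreducibility and the mixing bound. By Lemma 5, the sign $\beta$ contributes at most $1$ to $|\psi|$.

**Objective function.** We have $\tilde J=\chi(u\eta(m))-m^2$, where $\chi(v)=\langle e^{v\cdot x}\sin\varphi\rangle/\langle e^{v\cdot x}\rangle$. The first two derivatives of $\chi$ are bounded, and $\nabla\chi(0)=(0,1/2)$. By (12),

$$\partial_m\tilde J=-2m+O(|u|),\qquad\partial_m^2\tilde J=-2+O(c_1),$$

$$\partial_u\partial_m\tilde J=\frac{\gamma^2-b^2m^2}{2(\gamma^2+b^2m^2)^2}+O(|u|).$$

For small $c_1$, this gives the required concavity and $b|m^\star|\le Cc_1$. The implicit function theorem then yields $dm^\star/du\ge c$.

**Information.** Reveal the reset times and the coins. Only the coins have a conditional law that depends on $u$, and the $u$-derivative of (5) is at most $4C_0/b$ in absolute value. Thus $I_t\le Cqt/b^2$ for every learner. By Lemma 4 and (10)–(11),

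$$\overline{\mathrm{Reg}}\ge c\sum_{t<T}\frac1{qt/b^2+b^2}\ge c\,\frac{b^2}q\log\Bigl(1+\frac{qT}{b^4}\Bigr).$$

If $q^3T\ge1$, then $b_0=q^{-1/2}$, and the bound is at least $c\tau^2\log(1+q^3T)\ge c\Psi(\tau^2)$. Otherwise $b_0=(qT)^{1/4}$, and the bound is at least $c\sqrt{\tau T}\ge c\Psi(\tau^2)$. This proves case (b). ∎

### B.3 The Delayed-Release System

Call a hold or a release a *tick*. Let $\sigma_1<\sigma_2<\cdots$ be the tick steps, with $\sigma_0=-1$. *Block $j$* consists of the steps strictly between $\sigma_{j-1}$ and $\sigma_j$. The types of the ticks are independent fair coins.

**Step 1: Mixing and product form.** Couple two copies using the same events, auxiliary randomness, and actions from time 1 on. They agree on $(k,z)$ after one release and agree entirely after two. If $N_t$ counts the releases in $t$ steps, then

$$\mathbb P[N_t\le1]\le2\,\mathbb E[2^{-N_t}]=2(1-q/4)^t=2\lambda^t.$$

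This gives Assumption 2, uniformly in $K$.

In stationarity, $z$ and $z'$ are determined in the blocks following the last and second-last releases. These blocks are distinct. Looking backward in time, each block, including the current partial one, contains a write with probability $1/2$, independently of the other blocks and of the tick types. Thus $z$ and $z'$ are independent signs of mean $m/2$, independent of the tick types.

The sign $oz'$ is independent of $(z,z')$. It is uniform if $k>1$, and has mean $u\sum_{l\le K}2^{-l}w_l=u$ if $k=1$. This proves (6). Full support and the coupling imply irreducibility.

**Step 2: Removing the labels.** Draw the key uniformly at random. Until an index $\iota_t$ repeats, the values $\kappa(\iota_t)$ are independent and uniform. A repeat before time $T$ has probability at most $T^{-2}$.

We may therefore replace the last two coordinates of $S_t$ by independent noise, changing either regret by $O(1/T)$. It suffices to consider learners that see only the actions and outputs. We also reveal the tick times, but not the tick types or the writes.

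**Step 3: The likelihood.** Given the tick times, each other step is a write with probability $q'=q/(1-q)$. If block $j$ follows a release and its actions are treated as fixed inputs, the sign stored at its end has mean

$$\bar A_j=\sum_{s\in\text{block }j}\omega_sA_s^1,\qquad\omega_s=q'(1-q')^{\sigma_j-1-s}.$$

These weights are at most $2q$, and they sum to at most $1$ in each block.

Let $O_j$ be the output drawn at tick $j$, and let $k_j^-$ be the age just before that tick. Different releases use different blocks. Up to factors that do not depend on $u$, the likelihood of the observations through tick $j$ is therefore

$$\Lambda_j=\mathbb E_{\text{types}}\prod_{\substack{i\le j\text{ a release}\\k_i^-\le K}}\bigl(1+uw_{k_i^-}O_i\bar A_{i-k_i^-+1}\bigr),\qquad\Lambda_0=1.$$

Let $F_j$ be the same expectation conditioned on tick $j$ being a release. The previous release is tick $i$ with probability $2^{-(j-i)}$, and $2^{-k}w_k=1/K$. With $\mathcal W_j=\{\max(1,j-K),\dots,j-1\}$, we obtain

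$$F_j=\Lambda_{j-1}+\frac{uO_j}K\sum_{i\in\mathcal W_j}F_i\bar A_{i+1},\qquad\Lambda_j=\frac{\Lambda_{j-1}+F_j}2.$$

Consequently $\Lambda_j=\Lambda_{j-1}(1+O_j\mu_j)$ and $F_j=\Lambda_{j-1}(1+2O_j\mu_j)$, where

$$\mu_j=\frac u{2K}\sum_{i\in\mathcal W_j}\Delta_{ij}\bar A_{i+1},\qquad\Delta_{ij}=\frac{F_i}{\Lambda_{j-1}}=\frac{1+2O_i\mu_i}{\prod_{l=i}^{j-1}(1+O_l\mu_l)}.\tag{13}$$

Thus $\mu_j$ is the conditional mean of $O_j$ given the preceding observations.

Let primes on $\mu_j$ and $\Delta_{ij}$ denote $u$-derivatives with the observations fixed. We claim that $|\mu_j|\le\varepsilon$ and $|\mu_j'|\le1$. This holds for $\mu_1=0$. If it holds before $j$, then $|\log\Delta_{ij}|\le6K\varepsilon$ and $|(\log\Delta_{ij})'|\le6K$. Since $K\varepsilon\le1/100$,

$$\Delta_{ij}\le1.07,\qquad|(u\Delta_{ij})'-1|\le14K\varepsilon.$$

Substituting in (13) completes the induction. It also shows that $\mu_j'$ is within $7\varepsilon\sum_i|\bar A_{i+1}|$ of $(2K)^{-1}\sum_i\bar A_{i+1}$. Using Cauchy–Schwarz and $K^3\varepsilon^2\le1$,

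$$(\mu_j')^2\le\frac C{K^2}\Bigl[\Bigl(\sum_{i\in\mathcal W_j}\bar A_{i+1}\Bigr)^2+\sum_{i\in\mathcal W_j}\bar A_{i+1}^2\Bigr].\tag{14}$$

**Step 4: Information and regret.** The chain rule for Fisher information gives

$$I_t=\mathbb E\sum_{j:\,\sigma_j<t}\frac{(\mu_j')^2}{1-\mu_j^2}.$$

Condition on all tick times, which fixes the weights $\omega_s$. The variables $A^1_s-m_s$ remain martingale differences. Split each $\bar A_i$ into $\sum\omega_s(A^1_s-m_s)$ and $\sum\omega_sm_s$.

The first parts are orthogonal across blocks, and each has second moment at most $2q$. The square of each second part is at most $2q\sum m_s^2$, summed over its block. By (14),

$$\mathbb E[(\mu_j')^2\mid\text{tick times}]\le\frac{Cq}K\Bigl(1+\mathbb E\Bigl[\sum_{i\in\mathcal W_j}\ \sum_{s\in\text{block }i+1}m_s^2\Bigm|\text{tick times}\Bigr]\Bigr).$$

Each block lies in at most $K$ windows, and the expected number of ticks before $t$ is $qt$. Therefore

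$$I_t\le C\Bigl(\frac t{\tau^2K}+\frac1\tau\,\mathbb E\sum_{s<t}m_s^2\Bigr).\tag{15}$$

Here $m^\star=u/8$, and the gap at time $s$ equals $(m_s-m^\star)^2$. If $\overline{\mathrm{Reg}}\ge\sqrt{\tau T}$, we are done. Otherwise, averaging over the prior gives

$$\mathbb E\sum_{s<T}m_s^2\le2\overline{\mathrm{Reg}}+T\varepsilon^2\le3\sqrt{\tau T}.$$

Since $\varepsilon^{-2}=\sqrt{T/\tau}$, Lemma 4 together with (15) and (11) yields

$$\overline{\mathrm{Reg}}\ge c\sum_{t<T}\frac1{t/(\tau^2K)+\sqrt{T/\tau}}\ge c\Psi(\tau^2K).$$

If $T\ge\tau^2$, then $K\ge c\log T$. If $T<\tau^2$, then $\sqrt{\tau T}\le\tau^2K$, so $\Psi(\tau^2K)\ge c\sqrt{\tau T}$. In both cases, $\overline{\mathrm{Reg}}\ge c\Psi(\tau^2\log T)$.

**Step 5: Reward regret.** Only signs written by an action contribute to $\mathbb Eo_t$. The events from step $s$ onward are independent of $A_s$ and of the age $k_s$ at time $s$. Hence

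$$\mathbb E\sum_{t<T}o_t=u\sum_{s<T}c_s\,\mathbb E\bigl[m_s\mathbb 1[k_s=1]\bigr]$$

for deterministic coefficients $c_s$. Without the horizon, each coefficient would equal

$$q\cdot\frac12\cdot\sum_{k\le K}2^{-k}w_k\cdot\frac1q=\frac12.$$

The four factors account for the write, its survival until the next tick, its release, and the duration of the output. This total is spread over delays of mean $O(K\tau)$. Thus $\sum_s|c_s-1/2|\le CK\tau$, and replacing every $c_s$ by $1/2$ costs at most $C\varepsilon K\tau\le C\tau$. The steps up to the first tick also contribute $O(\tau)$.

After tick $j\ge1$, the conditional probability that $k_s=1$ is $F_j/(2\Lambda_j)$. Write this as $1/2+\zeta_s$, and set $\zeta_s=0$ up to the first tick. Step 3 gives $|\zeta_s|\le\varepsilon$. Also $\mathbb E\zeta_s=0$, because the tick types are fair. Therefore

$$\frac u2\,\mathbb E[m_s\zeta_s]=\frac u2\,\mathbb E[(m_s-m^\star)\zeta_s]\le\frac14\mathbb E(m_s-m^\star)^2+\frac{\varepsilon^4}4.$$

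Summing over $s$ and using $T\varepsilon^4=\tau$ gives $\mathrm{Reg}'_T\ge\frac34\mathrm{Reg}_T-C\tau$. The last term is negligible for large $B_0$. This proves case (c) and completes the proof of Theorem 1. ∎

## Appendix C. Proof of Corollary 2

Lemma 3(i) gives the upper bounds. If $N<2B\tau$, the zero estimator suffices.

For the lower bounds, use the three families with $T=N$ and $m_t\equiv0$. In each family, $\partial_uJ'(0)\ge c$. Lemma 4 and the information bounds of Appendix B give mean squared errors of at least

$$\frac c{N/\tau+1},\qquad\frac c{N/\tau^2+\tau},\qquad\frac c{N/(\tau^2K)+\sqrt{N/\tau}},$$

respectively. For $N\ge\tau^4$, the first term of each denominator dominates up to a constant, and $K\ge c\log N$. In the last family, we may clip the estimator to $[-1,1]$, so removing the labels changes its error by only $O(N^{-2})$. ∎
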